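# Compressed Characteristic Sets for Polynomial Grammatical Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** De la Higuera proved that context-free grammars, linear grammars, simple deterministic grammars and nondeterministic finite automata have no characteristic sets of polynomial size. The strings responsible in his explicit constructions are very long, but have very short descriptions. We ask which of the four results survive when examples are written as straight-line programs. Our main theorem is that the result on simple deterministic grammars does not. From any such grammar, a teacher can compute in polynomial time a compressed sample with which a polynomial-time learner finds an equivalent simple deterministic grammar, whatever correct examples are added and however the strings are recompressed. The bounds involve neither the thickness of the grammar nor the lengths of the strings. Nondeterministic automata over one letter also become identifiable. Over two letters, the results on automata, linear grammars and context-free grammars remain true.

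**Keywords:** exact identification, grammatical inference, teaching, simple deterministic grammars, straight-line programs

## 1. Introduction and related work

A characteristic set is a sample that makes a learner succeed as soon as it is part of the data. Gold (1978) showed that deterministic finite automata have small ones. De la Higuera (1997) turned this property into a general criterion, related it to the teaching model of Goldman & Mathias (1996), and proved that four classes of representations fail it.

Two of these failures come with explicit witnesses. For simple deterministic grammars the witness is $a^{2^{k+1}-1}$. For nondeterministic automata it is $a^l$, where $l$ is a product of primes. Neither string is hard to communicate, unless one insists on spelling it out. Do these classes then need too much information, or only a better notation for their examples? We have not found this question in the literature.

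The usual response to long examples has been to allow for them in the bounds. Ishizaka (1990) learns simple deterministic languages from queries, with context-free hypotheses, in time polynomial in the grammar size and the length of the longest counter-example. Other work admits as a parameter the *thickness*, the greatest length of a shortest string of a non-terminal; see Eyraud et al. (2016). In this spirit Tajima (2013) proves that the stack uniform subclass of simple deterministic grammars is teachable. Both parameters can be exponential in the size of the grammar.

We keep size as the only parameter and compress the examples. Marušić & Worrell (2015) use compressed counter-examples for tree automata, where the structure of an example is visible. A program for a string need bear no relation to its derivation. Moreover, deciding whether a fixed simple deterministic grammar generates a compressed string is co-NP-hard (see the proof of Theorem 3). So the learner cannot, in general, even parse its data.

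Several tools come from earlier work. Hirshfeld et al. (1996) and Bastien et al. (2006) decide the equivalence of *known* simple grammars through compressed prime decompositions. Czerwiński & Lasota (2010) do so by successive refinement. Our Proposition 1 is a refinement of this kind, modelled on Moore (1956), but defined from the language alone so that examples can bear on it. Least completions of prefixes are the correction queries of Becerra-Bonache et al. (2006). Letting the teacher rehearse the learner's run is the method of Goldman & Mathias. Our contribution is an invariant of the language about which every wrong guess is refuted by one small compressed example, and a way to recover it, and then a grammar, in polynomial time.

Section 2 fixes notation, and Section 3 gives the model and the technical results. In Section 4 we prove that, with compressed examples:

- Simple deterministic grammars are teachable, by a polynomial-time teacher.
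- Their learner cannot also be compatible with arbitrary data, unless P = NP.
- Nondeterministic automata over one letter are identifiable.
- Over two letters, nondeterministic automata, linear grammars and context-free grammars are not teachable.

## 2. Definitions

The alphabet $\Sigma$ is fixed and ordered, and $\lambda$ is the empty string. Strings are ordered by length and then lexicographically. Positions start at 0. We write $s[i]$ for a symbol, $s[:i]$ for the prefix of length $i$, and $s[i:]$ for the rest. The length of the longest common prefix of $s$ and $s'$ is $\mathrm{lcp}(s,s')$. For a language $K$, let $u^{-1}K=\{w:uw\in K\}$. If $K\neq\emptyset$, its least string is $\mu(K)$.

A *simple deterministic grammar*, or simple grammar, has non-terminals $V$ and rules $X\to b\gamma$ with $b\in\Sigma$, $\gamma\in V^*$ and $|\gamma|\le2$. There is at most one rule for each pair $(X,b)$. We delete non-terminals that generate nothing. A *configuration* $\alpha\in V^*$ generates a prefix-free language $L(\alpha)$. The language $b^{-1}L(X\beta)$ is $L(\gamma\beta)$ if $X\to b\gamma$ is a rule, and is empty if there is no such rule.

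We use $\mathbf{SDG}(\Sigma)$, $\mathbf{NFA}(\Sigma)$, $\mathbf{LIN}(\Sigma)$ and $\mathbf{CFG}(\Sigma)$ for the classes of simple grammars, nondeterministic automata, linear grammars and context-free grammars.

A *straight-line program* is a list of rules $Z\to c$ or $Z\to Z'Z''$, where $c$ is a symbol and $Z',Z''$ are defined earlier. It describes the string of its last variable, and the empty list describes $\lambda$. Its size is the number of rules. A *compressed* string is one given by such a program.

Extracting a factor from a program of height $h$ takes $O(h)$ new rules and does not increase the height. A concatenation adds one rule and at most one to the height. Hence polynomially many such operations produce programs of polynomial size. We use this without further mention, together with the following known results.

**Theorem 1.**

1. (Plandowski, 1994; Lifshits, 2007.) *Equality of compressed strings, and the leftmost occurrence of one in another, can be computed in polynomial time. By binary search, so can longest common prefixes and suffixes.*
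2. (Chrobak, 1986; To, 2009.) *For an $n$-state NFA over $\{a\}$ there is $h_0=O(n^2)$ such that the accepted exponents $j\ge h_0$ form a union of progressions $\{j\ge h_0:j\equiv r \pmod d\}$ with $d\le n$.*
3. (Stockmeyer & Meyer, 1973.) *Equivalence of NFA over one letter is co-NP-complete.*

## 3. Teaching and compressed characteristic sets

An *example* is a string with a label $+$ or $-$. A *compressed sample* is a finite set of examples with distinct, compressed strings. Its size is the number of examples plus the sizes of their programs.

**Definition 1.** A class is *teachable from compressed examples* iff there are a polynomial $q$ and a polynomial-time algorithm $A$ with the following property. Each representation $R$ of size $n$ has a correctly labelled compressed sample $C(R)$ of size at most $q(n)$ such that, on every correctly labelled compressed sample containing the strings of $C(R)$, $A$ returns a member of the class equivalent to $R$.

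The class is *identifiable from compressed examples* iff, in addition, $A$ returns a representation compatible with its input whenever one exists.

These adapt Definitions 2 and 1 of de la Higuera (1997), respectively. Only the *strings* of $C(R)$ have to be present. An adversary may replace their programs, so the teacher cannot hide a grammar in the way they are compressed.

We now define the invariant to be taught. For strings $s,s'$, let $\Delta(s,s')$ be the pair obtained by deleting their longest common suffix from both. Thus $\Delta(sr,s'r)=\Delta(s,s')$. We use a special value $\bot$ and put $\Delta(s,\bot)=\bot$.

**Definition 2.** Let $K$ be prefix-free. Its *profile* $\sigma_k(K)$ and, when $K\ne\emptyset,\{\lambda\}$, its *type* $\tau_k(K)$ are defined by induction on the *level* $k$:

- $\tau_0(K)$ is the first letter of $\mu(K)$, called the *main letter*.
- $\sigma_k(\emptyset)=\bot$. Otherwise $\sigma_k(K)=\tau_k(K_0)\cdots\tau_k(K_{N-1})$, where $N=|\mu(K)|$ and $K_i=(\mu(K)[:i])^{-1}K$.
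- $\tau_{k+1}(K)$ consists of $\tau_k(K)$ and, for each $b\in\Sigma$, the *$b$-entry* $\Delta(\sigma_k(K),\sigma_k(b^{-1}K))$.

Since $\mu(K_i)=\mu(K)[i:]$, we have $\sigma_0(K)=\mu(K)$ and $\sigma_k(K_i)=\sigma_k(K)[i:]$. Let $\pi$ send $\tau_{k+1}(K)$ to $\tau_k(K)$. It acts on strings symbol by symbol and fixes $\bot$. For a string $s$ of types, $\bar s\in\Sigma^*$ is its projection to level 0.

Types are stored level by level in tables. Their entries are compressed strings of names of types from the level below. Theorem 1 lets us give equal types the same name. For a configuration $\alpha$ we abbreviate $\sigma_k(L(\alpha))$ to $\sigma_k(\alpha)$, and likewise for $\tau_k$ and $\mu$.

In a simple grammar, $\mu(\alpha\beta)=\mu(\alpha)\mu(\beta)$. If $X\to a\gamma$ is the rule for the main letter of $X$, then $\mu(X)=a\mu(\gamma)$. The equations
$$\mathrm{sp}(X)=X\,\mathrm{sp}(\gamma)$$
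therefore define a morphism of $V^*$, by induction on $|\mu(X)|$. The symbol $\mathrm{sp}(\alpha)[i]$ heads the configuration reached from $\alpha$ by reading $\mu(\alpha)[:i]$. That configuration has length at most $|\alpha|+|V|$, because no non-terminal repeats on a branch of the derivation of $\mu(X)$. It is computed by descending one branch.

**Proposition 1.** *Consider a simple grammar with $n$ non-terminals.*

1. *We have $\tau_k(X\beta)=\tau_k(X)$, and $\sigma_k(\alpha)$ is obtained from $\mathrm{sp}(\alpha)$ by replacing each $X$ with $\tau_k(X)$.*
2. *If $k\ge n-1$, then $\tau_k(X)=\tau_k(Y)$ implies $\tau_{k+1}(X)=\tau_{k+1}(Y)$.*
3. *If $k\ge n-1$, then $\sigma_k(\alpha)=\sigma_k(\beta)$ iff $L(\alpha)=L(\beta)$.*

**Proof:** (1) The first assertion is clear at level 0, and at each level it implies the second. The second makes $\sigma_k$ a morphism. So for each rule $X\to b\gamma$,
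$$\Delta(\sigma_k(X\beta),\sigma_k(\gamma\beta))=\Delta(\sigma_k(X),\sigma_k(\gamma)).$$
This gives the first assertion at level $k+1$.

(2) Let $P_k$ be the partition of $V$ induced by $\tau_k$. Then $P_{k+1}$ refines $P_k$. If they are equal, the profiles of level $k+1$ are those of level $k$ with their symbols renamed injectively, so $P_{k+2}=P_{k+1}$. At most $n-1$ refinements can be strict.

(3) By (2), the first symbol of a non-empty profile $\sigma_k(\alpha)$ determines all entries of $\tau_{k+1}(\alpha)$. So $\sigma_k(\alpha)$ determines $\sigma_k(b^{-1}L(\alpha))$, and inductively $\sigma_k(w^{-1}L(\alpha))$ for all $w$. The latter equals $\lambda$ exactly when $w\in L(\alpha)$. The converse holds by definition. □

In particular, the configurations have at most $n$ types at each level. For a known grammar, $\sigma_k(\alpha)$ is computable in time polynomial in $n$, $k$ and $|\alpha|$. Applying (3) to the disjoint union of two grammars recovers the known fact that their equivalence is decidable in polynomial time.

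We next show how examples bear on profiles. A *claim* of level $k$ is $\bot$ or any string of types of level $k$. For a type $t$ of level $k+1$ and a string $p$ of types of level $k$, put
$$\mathrm{next}(t,b,p)=\begin{cases}\bot&\text{if the $b$-entry of $t$ is }\bot,\\ yr&\text{if it is $(x,y)$ and }p=xr,\\ \mathsf{error}&\text{otherwise.}\end{cases}$$
The two strings of an entry have no non-empty common suffix, and the entry of $t$ for its main letter is always $(\pi t,\lambda)$. Hence, whenever $\pi t=\tau_k(K)$,
$$t=\tau_{k+1}(K)\iff \mathrm{next}(t,b,\sigma_k(K))=\sigma_k(b^{-1}K)\text{ for every non-main letter }b.\tag{$*$}$$

**Definition 3.** Every example *refutes* $\mathsf{error}$. An example $(w,e)$ refutes a claim $s$ of level $k$ iff one of the following holds:

- (a) $s=\bot$ and $e=+$.
- (b) $s\ne\bot$, and either $e=+$ and $w<\bar s$, or $e=-$ and $w=\bar s$.
- (c) $k\ge1$, $s\ne\bot$, $w=\bar s[:i]\,b\,w'$ with $i<|s|$ and $b\ne\bar s[i]$, and $(w',e)$ refutes $\mathrm{next}(s[i],b,\pi s[i:])$.

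**Proposition 2.** *Let $s$ be a claim of level $k$ and let $K$ be prefix-free.*

1. *No example labelled according to $K$ refutes $\sigma_k(K)$.*
2. *For $k\ge1$, an example that refutes $\pi s$ also refutes $s$.*
3. *If $s\ne\sigma_k(K)$, some example labelled according to $K$ refutes $s$.*

*Refutation is decidable in polynomial time on compressed inputs. If $K$ is empty, or is given by a simple grammar and a configuration, the example in (3) is computable in compressed form in polynomial time. Here $k$ and the tables of types count towards the input size.*

**Proof:** (1) follows by induction on $k$ from $(*)$.

(2) Let $t$ have level at least 2. We first check that, unless $\mathrm{next}(t,b,p)$ is $\mathsf{error}$,
$$\mathrm{next}(\pi t,b,\pi p)=\pi\,\mathrm{next}(t,b,p).$$
This is clear if the $b$-entry of $t$ is $\bot$. If it is $(x,y)$, the $b$-entry of $\pi t$ is $(x',y')=\Delta(\pi x,\pi y)$, with $\pi x=x'c$ and $\pi y=y'c$ for some $c$. For $p=xr$, both sides equal $y'c\,\pi r$.

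Now clauses (a) and (b) are the same for $s$ and $\pi s$. If (c) applies to $\pi s$, the corresponding value of next for $s$ is either $\mathsf{error}$ or a claim whose projection is refuted. Induction on $k$ concludes.

(3) Let $k=0$. If $s\neq\bot$ and $s\notin K$, take $(s,-)$. Otherwise $K\ne\emptyset$, and we take $(\mu(K),+)$.

Let $k\ge1$. If $\pi s\ne\sigma_{k-1}(K)$, use induction and (2). Otherwise let $i$ be the first position where $s$ differs from $\sigma_k(K)$. By $(*)$, there is $b\ne\bar s[i]$ with
$$\mathrm{next}(s[i],b,\pi s[i:])\ne\sigma_{k-1}(b^{-1}K_i).$$
Some example $(w',e)$ of $b^{-1}K_i$ refutes the left side. This follows by induction, or by taking $w'=\lambda$ if the left side is $\mathsf{error}$. Then $(\bar s[:i]\,b\,w',e)$ refutes $s$.

In clause (c), the position $i=\mathrm{lcp}(w,\bar s)$ is forced. So both the test and the construction make a single chain of at most $k$ recursive calls. Each call changes the claim by a relabelling, a factor extraction and a concatenation. It lengthens the configuration by at most $|V|+1$. The time bounds follow from Theorem 1. □

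A profile may be exponentially long, so it cannot be taught one symbol at a time. The next proposition rebuilds it from its Lempel–Ziv factorisation. Related problems are studied by Fici et al. (2021), with substring queries, and by Kosoy (2026), for sequential prediction. We need time polynomial in the compressed size alone.

Say that $w$ has *$z$ pieces* if it is a product of at most $z$ strings, each either a single symbol or a factor of the part of $w$ preceding it. In a grammar with $n$ non-terminals, $\mathrm{sp}(\alpha)$ has $|\alpha|+2n$ pieces: expand each non-terminal only at its first occurrence (Rytter, 2003; Charikar et al., 2005). The same bound therefore holds for every $\sigma_k(\alpha)$.

**Proposition 3.** *Let $w$ be an unknown string of known length with $z$ pieces. Suppose that we may ask for any symbol $w[i]$, and for $\mathrm{lcp}(s,w[i:])$ with $s$ compressed. A deterministic algorithm, which need not know $z$, finds a program for $w$ with $O(z^2)$ questions and in time polynomial in $z$.*

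**Proof:** The algorithm extends a known prefix $T$ in phases. In a phase, write $w=Ty$, set $l=0$, and repeat the following steps, during which $y[:l]$ is known.

1. If $l=|y|$, append $y$ to $T$ and stop.
2. Ask for $y[l]$. If $y[:l+1]$ does not occur in $T$, append it to $T$, mark its last position, and end the phase.
3. Otherwise let $p$ be its leftmost occurrence in $T$, and ask for the new value $l=\mathrm{lcp}(T[p:],y)$.

A phase reaches at least the end of the piece in which it starts. So there are at most $z$ phases and at most $z$ marks.

Let $(p_1,l_1),(p_2,l_2),\dots$ be the values found by step 3 in one phase. Both coordinates strictly increase, and $p_j$ is the leftmost occurrence of $y[:l_j]$. This occurrence contains a mark. Otherwise it would lie in the copied part of an earlier phase, and would not be leftmost.

We claim that $p_{j+2}>p_j+l_j$. Put $l=l_j$, $d=p_{j+1}-p_j$ and $d'=p_{j+2}-p_{j+1}$, and suppose that $d+d'\le l$. The string $y[:l]$ occurs at $p_j$ and $p_{j+1}$, so it has period $d$. The string $y[:l+1]$ occurs at $p_{j+1}$ and $p_{j+2}$, so it has period $d'$. Hence
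$$y[l]=y[l-d']=y[l-d'-d]=y[l-d]=T[p_{j+1}+l-d]=T[p_j+l],$$
contrary to the definition of $l_j$.

The occurrences of odd index are thus disjoint, and each contains a mark. So step 3 is executed at most $2z$ times in a phase. Theorem 1 gives the time bound. □

It remains to pass from profiles to a grammar. A *table of level $k$* for a non-empty language $L$ consists of $\sigma_k(L)$, a finite set $D$ of types of level $k$, and the profiles
$$\sigma_k(u_t^{-1}L),\qquad \sigma_k((u_tb)^{-1}L)\qquad(t\in D,\ b\in\Sigma),$$
where $u_t$ is some string with $\tau_k(u_t^{-1}L)=t$. All these profiles are compressed, and all their symbols must belong to $D$.

**Proposition 4.** *There is a deterministic polynomial-time procedure that, given a table, either fails or returns a simple grammar with a non-empty language. If $L$ has a simple grammar with $n$ non-terminals and the level is at least $n-1$, it returns a grammar for $L$.*

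The construction is given in the Appendix.

## 4. Teachable and non-teachable grammars

**Theorem 2.** *For every alphabet $\Sigma$, the class $\mathbf{SDG}(\Sigma)$ is teachable from compressed examples. The sample $C(G)$ can be computed from $G$ in polynomial time.*

**Proof:** On a sample with no positive example, the learner returns a grammar for $\emptyset$. So let $L=L(G)$ be non-empty, and let $G$ have $n$ non-terminals.

*Questions.* The learner asks itself two kinds of question and answers them from the sample. For each question, at most one example is needed to make the answer correct in every correctly labelled sample containing it.

(M) *Given $u$, find $\sigma_0(u^{-1}L)$.*

The learner takes the least $w$ such that $uw$ is a positive example, or $\bot$ if there is none. The example needed is $(u\,\mu(u^{-1}L),+)$, when $u^{-1}L\ne\emptyset$. The learner then recompresses $w$ by Proposition 3, answering the questions of that algorithm from $w$ itself. The resulting program depends only on the string.

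(P) *Given $u$, the correct profile $p=\sigma_{k-1}(u^{-1}L)$, a position $i$, and a string $s$ of types of level $k$, find $\mathrm{lcp}(s,\sigma_k(u^{-1}L)[i:])$.*

Truncate $s$ so that $i+|s|\le|p|$. The learner *flags* a position $j<|s|$ if $\pi s[j]\ne p[i+j]$, or if the sample contains an example
$$(u\,\bar p[:i+j]\,b\,w',\ e),\qquad b\ne\bar p[i+j],$$
such that $(w',e)$ refutes $\mathrm{next}(s[j],b,p[i+j:])$. It answers with the least flagged position, or $|s|$ if there is none.

This takes polynomial time. One lcp computation finds the first flag of the first kind. Each example can flag only the position at which it departs from $u\bar p$.

By $(*)$ and Proposition 2(1), a position where $s$ is right is never flagged. By $(*)$ and Proposition 2(3), at most one example is needed to flag the first position where it is wrong.

*Computing a profile.* For each $k\ge1$ the learner keeps a set $D_k$, initially empty, of the types of level $k$ that it has found. Each $t\in D_k$ has a *representative* string $u_t$. The following procedure returns $\sigma_k(u^{-1}L)$.

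> **Algorithm** Profile$(u,k)$
>
> If $k=0$, ask (M). Otherwise compute $p=$ Profile$(u,k-1)$, and return $\bot$ if $p=\bot$.
>
> Run the algorithm of Proposition 3 on the unknown profile, whose length is $|p|$. Answer its lcp questions by (P).
>
> When it asks for the symbol at position $i$, try each $t\in D_k$ by asking (P) with $s=t$. If none matches, put $u'=u\,\bar p[:i]$ and compute Profile$(u'b,k-1)$ for every $b$. These profiles and $p[i:]$ determine the required type. Add it to $D_k$, with representative $u'$.

*The learner.* It proceeds in stages $k=1,2,\dots$. At stage $k$ it computes Profile$(\lambda,k)$. It then computes Profile$(u_t,k)$ and all Profile$(u_tb,k)$ for every $t\in D_k$, including the types found along the way. This yields a table, to which it applies Proposition 4.

Suppose that the result is a grammar $H$ with $h$ non-terminals, and let $m$ be the number of examples. The learner computes $\sigma_{h+m}(L(H))$ and returns $H$ if no example refutes this claim. If the claim is refuted, or the procedure fails, it goes on to the next stage.

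*The teacher.* It first puts $a,a^2,\dots,a^n$ into $C(G)$ with their labels, for some letter $a$. This ensures $m\ge n$. It then runs the stages with correct answers, adding the example needed for each question.

When a grammar $H$ is proposed, the teacher tests it for equivalence with $G$ and stops if they are equivalent. Otherwise $\sigma_{h+n}(L(H))\ne\sigma_{h+n}(L)$, by Proposition 1(3). The teacher then adds an example of $L$ refuting $\sigma_{h+n}(L(H))$. By Proposition 4, it stops no later than stage $n$.

*Correctness.* Take any correctly labelled sample containing the strings of $C(G)$. By induction along the run, the learner obtains the teacher's answers, builds the same programs and proposes the same grammars. It rejects each wrong grammar, by Proposition 2(2) and $m\ge n$. It accepts the right one, by Proposition 2(1).

*Complexity.* There are at most $n$ types at each of the levels $1,\dots,n$. While a new type is being computed, only lower levels are visited, so no type is computed twice. Hence at most $n^2$ representatives are created.

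The stages and the new types therefore initiate $O(n^2)$ calls of Profile. Each leads to at most $n$ further calls on the same string at lower levels. This gives $O(n^3)$ calls in all.

Every argument $u$ is $\lambda$, a representative, or a representative followed by a letter. Every representative extends an earlier argument by a prefix of its least completion. A letter lengthens a configuration by at most 1, and such a prefix by at most $n$. So the configurations of $G$ reached by the arguments have length $O(n^3)$, and the teacher can keep track of them.

Each profile sought thus has $O(n^3)$ pieces. By Proposition 3 it is found with polynomially many questions, and has a program of polynomial size. Each argument is a product of $O(n^2)$ letters and prefixes of projected profiles, so it too has a small program. The tables and the grammars $H$ have size polynomial in $n$, and by Proposition 2 each example is computed in time polynomial in $n$.

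The learner's time is polynomial in $n$ and the size of the sample, which is at least $n$. A clock makes it polynomial on all other inputs. □

For uncompressed data, de la Higuera's Proposition 1 turns a teachable class into an identifiable one, by falling back on a default representation when the hypothesis contradicts the sample. With compressed data this step fails, and no other method can replace it.

**Theorem 3.** *If $\mathrm P\ne\mathrm{NP}$ and $|\Sigma|\ge3$, then $\mathbf{SDG}(\Sigma)$ is not identifiable from compressed examples.*

**Proof:** Let $G_0$ have the rules
$$S\to0SA\mid1SB\mid\#,\qquad A\to0\mid1,\qquad B\to0.$$
It generates $u\#v^R$, with $v^R$ the reversal of $v$, exactly when $u,v$ are binary strings of equal length with no 1 at a common position.

We use the encoding of Subset Sum due to Lohrey (2006). Take positive weights $w_1,\dots,w_r$ with sum $W$, and a target $t\le W$. Put $c_i=2^{i-1}(W+1)+w_i$, so that $c_i>\sum_{j<i}c_j$. Define
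$$u_0=1,\qquad u_i=u_{i-1}\,0^{c_i-|u_{i-1}|}\,u_{i-1},\qquad v=(0^t\,1\,0^{W-t})^{2^r}.$$
The strings $u_r$ and $v$ have length $2^r(W+1)$ and programs of polynomial size. The ones of $u_r$ stand at the subset sums of the $c_i$. Those of $v$ stand at the positions congruent to $t$ modulo $W+1$. So $x=u_r\#v^R$ belongs to $L(G_0)$ iff no subset of the weights has sum $t$.

Suppose that $A$ identifies the class. The sample $C(G_0)$ is a constant, and if it contains $x$ we read off the answer. Otherwise run $A$ on $C(G_0)\cup\{(x,+)\}$. The positive strings form a finite prefix-free set, so a compatible simple grammar exists.

If $x\in L(G_0)$, the output is equivalent to $G_0$. If not, the output generates $x$ and is not equivalent to $G_0$. An equivalence test now solves Subset Sum in polynomial time. □

Automata over one letter do not have this difficulty.

**Theorem 4.** *The class $\mathbf{NFA}(\{a\})$ is identifiable from compressed examples. If $\mathrm P\neq\mathrm{NP}$, no learner for it has samples $C(R)$ computable in polynomial time.*

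**Proof:** We identify $a^j$ with $j$. Call $\{j\ge h:j\equiv r\pmod d\}$ an *$h$-progression* when $d\le h$. Let $A_h$ accept the positive examples below $h$, and all $h$-progressions that contain no negative example. This requires $O(h^2)$ states. The learner returns the first $A_h$ compatible with the sample.

For a sample of size $m$, the product of the absolute differences between positive and negative examples is less than $2^{m^3}$. So some $d$ among the first $m^3$ primes divides none of these differences, and $A_d$ is compatible. The learner therefore runs in polynomial time.

Let the target $L$ have an automaton with $n$ states, and take $h_0\ge n$ as in Theorem 1. The characteristic set contains all $j<h_0$. For each $h\le h_0$, it also contains a negative example from each $h$-progression not included in $L$. On any correct extension of this sample, $A_h$ accepts a fixed language $L_h\subseteq L$, and $L_{h_0}=L$. Finally we add an element of $L\setminus L_h$ for each $h\le h_0$ for which there is one. The first compatible $A_h$ is then correct.

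All the sets involved have period $h_0!$ from $h_0$ on. So these polynomially many examples can be chosen below $h_0+h_0!$, and have programs of size $O(h_0\log h_0)$.

For any learner, two automata are equivalent iff each is compatible with the other's characteristic set: apply the learner to the union, as in de la Higuera's Proposition 3. Compatibility is tested by multiplying Boolean matrices along the programs. A polynomial-time teacher would thus decide a co-NP-complete problem. □

The remaining negative results survive, by a combination of two standard arguments.

**Theorem 5.** *If $|\Sigma|\ge2$, none of $\mathbf{NFA}(\Sigma)$, $\mathbf{LIN}(\Sigma)$ and $\mathbf{CFG}(\Sigma)$ is teachable from compressed examples.*

**Proof:** Call $\#x_0\#\cdots\#x_t\#$ a *count* if the $x_i$ are $r$-bit numbers, written with the least significant bit first, with $x_0=0$, $x_t=2^r-1$ and $x_{i+1}\equiv x_i+1\pmod{2^r}$.

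In the manner of Stockmeyer & Meyer (1973), an NFA with $O(r)$ states accepts all strings that are not counts. It looks for a defect in the format, in the first or last block, or in one bit of an increment. For the last test it follows the carry, remembers the expected bit, and skips $r$ symbols. Encode the three symbols by two-letter words over $\Sigma$, and also accept every string that is not an encoding.

A string separating this language from $\Sigma^*$ has at least $2^r$ distinct factors of length $2r$. A program of size $g$ produces at most $2rg$ such factors, since each crosses the middle of some rule (Charikar et al., 2005). Hence $g\ge2^r/(2r)$.

One of the two characteristic sets must contain a separating string. Yet both languages have automata, and right-linear grammars, of size polynomial in $r$. □

## 5. Conclusion

De la Higuera's negative results have two different causes. For nondeterministic automata over two letters, and hence for linear and context-free grammars, the necessary examples have no small programs. For simple deterministic grammars and one-letter automata they are merely long. In particular, thickness can be removed from the cost of teaching simple grammars, for teacher and learner alike.

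We have not tried to minimise the degree of the polynomials in Theorem 2. We also do not know whether it extends to LL($k$) grammars or to larger deterministic classes. Our proof relies on the type of a configuration being determined by its first symbol, and an extension would need a substitute for that property.

## Appendix

We prove Proposition 4. We describe a polynomial-time construction for a table of level $k\ge n-1$. On an arbitrary table it is run with a clock, and it fails unless it produces a simple grammar with a non-empty language.

Call a profile $\sigma_k(u^{-1}L)\ne\bot$ a *state*. Every suffix of a state is a state. For $t\in D$ and $b\in\Sigma$, compute
$$E(t,b)=\Delta\big(\sigma_k(u_t^{-1}L),\ \sigma_k((u_tb)^{-1}L)\big).$$
By Proposition 1, this value governs every state beginning with $t$. If $E(t,b)=\bot$, the state has no $b$-successor. If $E(t,b)=(x,y)$, the state has the form $xr$ and its $b$-successor is $yr$. It follows by induction that all states are strings over $D$. A string belongs to $L$ iff it leads from $\sigma_k(L)$ to the empty state.

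These moves may remove many symbols at once. We group symbols into blocks so that each move rewrites just the first block.

*Blocks.* Form a weighted graph on $D$. Each pair $E(t,b)=(x,y)$ contributes

- an arc $t\to x[i]$ of weight $i$, for each $i<|x|$;
- an arc $t\to y[i]$ of weight $|x|-|y|+i$, for each $i<|y|$.

Let $t\to t'$ be one of these arcs, of weight $\omega$. Then $\omega<|x|$. For each state $s=xr$ beginning with $t$, there is a state $s'$ beginning with $t'$, namely $(xr)[i:]$ or $(yr)[i:]$, such that
$$|s|=|s'|+\omega,\qquad s[j]=s'[j-\omega]\quad\text{for }|x|\le j<|s|.\tag{1}$$
Thus every walk from $t$ has weight less than $|s|$. Let $\ell(t)$ be one plus the greatest weight of a walk from $t$, including the empty walk. Then $1\le\ell(t)\le|s|$ and $\ell(t)\ge|x|$. Also $\ell(t)\ge\omega+\ell(t')$ for every arc as above.

Only the last occurrence of each symbol in $x$ and in $y$ matters, and there is no cycle of positive weight. So the Bellman–Ford algorithm computes $\ell$ in polynomial time.

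*Claim. If $0\le j<\ell(t)$, all states beginning with $t$ have the same symbol $d$ at position $j$, and $j+\ell(d)\le\ell(t)$.*

We use induction on the number of arcs in a walk from $t$ of weight at least $j$. The case $j=0$ is trivial. Otherwise let the first arc be $t\to t'$, of weight $\omega$, contributed by $(x,y)$.

If $j<|x|$, then $d=x[j]$, and the arc $t\to d$ of weight $j$ gives the inequality. If $j\ge|x|$, the rest of the walk has weight at least $j-\omega>0$. By (1) and induction, $d$ is determined, and
$$j+\ell(d)\le\omega+\ell(t')\le\ell(t).$$
This proves the claim.

The states beginning with $t$ therefore share a prefix $B_t$ of length $\ell(t)$, the *block* of $t$. It can be read from the table.

Call a factor $c$ of a state *closed* if $j+\ell(c[j])\le|c|$ for every position $j$. A closed factor is a product of blocks, obtained by removing the first block repeatedly. States are closed, and so are blocks, by the claim.

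If $E(t,b)=(x,y)$, write $B_t=xz$ and put $B_{t,b}=yz$. This is a prefix of a state. It is closed: use the arcs to $y[i]$ for the positions in $y$, and the closedness of $B_t$ for those in $z$. On the letter $b$, a state $B_tr$ moves to $B_{t,b}\,r$.

*Factorising compressed strings.* For a factor $s$ of a state, define
$$F(\lambda)=\lambda,\qquad F(s)=s[0]\;F\big(s[\ell(s[0]):]\big),$$
where a suffix starting beyond the end is empty. If $s$ is closed, $F(s)$ lists its blocks. Give each symbol $t$ the weight $\ell(t)$.

For a factor $ss'$, let $o\ge0$ be the total weight of $F(s)$ minus $|s|$. Then
$$F(ss')=F(s)\,F(s'[o:]).$$
If $o\ge|s'|$, the second factor is empty. Otherwise, by the claim, every block starting in $s'[:o]$ ends within it. So $F(s'[o:])$ is $F(s')$ with its prefix of weight $o$ removed. That prefix is located by descending the program.

Working through a program for $s$ rule by rule, we thus obtain one for $F(s)$ with one extraction and one concatenation per rule.

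*The grammar.* We have shown that the rules $t\to b\,F(B_{t,b})$, started from $F(\sigma_k(L))$, generate $L$. Their right-hand sides are still compressed.

Take as non-terminals the variables of the programs for these strings. The start symbol is the variable for $F(\sigma_k(L))$. Let $Z_{t,b}$ be the variable for $F(B_{t,b})$, omitted when that string is empty. Expanding the leftmost branch of any variable $Z$ writes it as $t\,Y_1\cdots Y_h$, with $t\in D$ and variables $Y_i$. Give $Z$ the rule
$$Z\to b\,Z_{t,b}\,Y_1\cdots Y_h$$
for each $b$ with $E(t,b)\ne\bot$. This grammar generates $L$, has polynomial size, and has at most one rule for each pair $(Z,b)$.

To shorten the rules, introduce a non-terminal $\langle\beta\rangle$ for the start symbol and for each non-empty suffix $\beta$ of the non-terminal part of a right-hand side. For each rule $Z\to b\gamma$, take
$$\langle Z\beta\rangle\to b\,\langle\gamma\rangle\langle\beta\rangle,$$
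omitting $\langle\lambda\rangle$. The result is a simple deterministic grammar for $L$. □
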